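\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Memoryless step rules for alternating multi-objective gradient descent: convergence, cycles, and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating algorithms for multi-objective optimization take gradient steps on one objective at a time, which allows each objective to choose its own step length. We determine when this freedom is compatible with convergence to the Pareto set for smooth strongly convex objectives. The length may be any positive, locally Lipschitz function of the objective's optimality gap~$v$ and gradient norm~$r$ that stays bounded near minimizers. It is damped by a common diminishing step size.

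For $m\ge3$ objectives, all bounded runs on all problems approach the Pareto set if and only if every length has the form $\psi_i(v)r$. For two objectives, provided that at least one length depends on~$r$, the condition is $\psi_i(v)r^p$ with a common $p>0$. When the condition fails, there is a problem in dimension $m+1$ on which, for suitable numbers of steps per objective and all small step sizes, the iterates from an open set of starting points remain dominated by a fixed margin forever. This happens for Polyak and clipped steps with two objectives, and for normalized steps and damped exact line search with three. We also prove that approximating a rest point of normalized alternation is PPAD-hard for strongly convex quadratics, when the dimension and the number of objectives are part of the input.
\end{abstract}

\section{Introduction}

Design and learning problems are often judged by several criteria that pull in different directions and are measured in unrelated units. Multi-objective optimization (MOO) looks for the decisions at which no criterion can be improved without harming another. We study the problem
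\begin{equation}\label{moo}
\min\;F(x)=(f^1(x),\ldots,f^m(x))^\top,\qquad x\in\R^d,
\end{equation}
where $m\ge2$ and the objectives are smooth and strongly convex. A point $y$ dominates $x$ when $F(y)\le F(x)$ componentwise and $F(y)\ne F(x)$. The points that are not dominated form the Pareto set~$\cP$. Under strong convexity it is the closed set
\begin{equation}\label{pareto}
\cP=\bigl\{x:\;0\in\operatorname{conv}\{\nabla f^1(x),\ldots,\nabla f^m(x)\}\bigr\},
\end{equation}
and at every other point there is a direction along which all objectives decrease~\cite{FS,Miettinen}.

Liu and Vicente~\cite{LV} analyzed, for $m=2$, the algorithm that repeatedly takes $n_i$ stochastic gradient steps on each $f^i$ in turn. They proved that it minimizes $\sum_i n_if^i$, so that the efforts $n_i$ select the trade-off. Among their reasons for alternating are descent steps that depend on the function and objectives whose scales are hard to balance. Their analysis, however, multiplies all gradients by the same step size. In the two situations just named one would let each objective set its own step, by normalization, clipping, the Polyak formula, or a line search. We ask for which such rules alternation still solves~\eqref{moo}.

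There is a good reason to expect that all of them do. Any rule of this kind multiplies each gradient by a positive number. By~\eqref{pareto}, a point where the steps cancel is then Pareto optimal, and it seems that the rule can only affect which Pareto point is found. We will see that this expectation is wrong for all but a narrow family of rules.

\subsection{A short review of alternation and function-dependent steps}

With a common step size, alternation is an incremental gradient method and is well understood~\cite{BT}. Tran and Vicente~\cite{TV} recently extended the smooth analysis of~\cite{LV} to any number of objectives, to blocks of variables, and to non-convex functions. Their step size is again common to all objectives. Methods that combine all gradients at the same point, such as multi-objective steepest descent~\cite{FS} and the scale-invariant bargaining method of~\cite{Navon}, can enforce descent of every objective. An alternating method has no such safeguard.

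Function-dependent steps have been studied mostly for minimizing a fixed sum. Clipping the individual gradients~\cite{CWH,KHS} and using individual Polyak steps~\cite{OLL} are known to bias the limit away from the minimizer of the sum. In MOO this bias is not a failure, since a biased limit still belongs to~$\cP$. It is also known that a sum of clipped gradients need not be a gradient field~\cite{Song}, which by itself does not prevent convergence. Charles and Rush~\cite{CR} exhibited periodic orbits for federated averaging, using many local steps on non-convex losses.

Normalized steps also appear in social choice. The points where unit gradients cancel are the directional equilibria of Chung and Duggan~\cite{CD}. Garg et al.~\cite{Garg} proved convergence of iterative local voting for particular families of preferences. For more general preferences they showed that the limit, if there is one, is a directional equilibrium. We know of no earlier characterization of the step rules that guarantee convergence to~$\cP$.

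\subsection{Contribution of this paper}

We consider rules in which the step length for $f^i$ is a function $\ell_i(v,r)$ of its current optimality gap~$v$ and gradient norm~$r$, subject to the mild Assumption~\ref{ass:rule}. The rules are called \emph{safe} if, with diminishing step sizes, bounded runs approach $\cP$ for all problems and efforts. A \emph{trap} is a compact set of dominated points, with nonempty interior, that the algorithm cannot leave when its step sizes are small. Our results are the following.

\begin{itemize}
\item For $m\ge3$, the rules are safe if and only if $\ell_i=\psi_i(v)r$ for all~$i$. These are the rules for which the algorithm is incremental gradient descent on an additive utility $\sum_in_i\Psi_i(f^i)$. All other rules admit a trap in every dimension $d\ge m+1$ (Theorem~\ref{th:three}), and so does damped exact line search (Corollary~\ref{cor:ls}). If the objectives share an unsafe $C^1$ rule, the averaged dynamics can approximate any smooth autonomous scalar differential equation of order at least~$m$ (Corollary~\ref{cor:univ}).
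\item For $m=2$ the safe family is larger. If at least one rule depends on $r$, the pair is safe if and only if $\ell_i=\psi_i(v)r^p$ with a common $p>0$, and otherwise it admits a trap (Theorem~\ref{th:two}).
\item Within this class, scale-invariant rules are never safe for $m\ge3$. For $m=2$ the only safe scale-invariant pairs are normalized steps (Corollary~\ref{cor:scale}).
\item For normalized steps, the difficulty is not confined to one algorithm. Finding a point where the steps approximately cancel is PPAD-hard for strongly convex quadratics, with $m$ and $d$ part of the input (Theorem~\ref{th:ppad}).
\end{itemize}

The main step is to show that, near a point where the steps cancel, each rule acts as a constant preconditioner. If two of these preconditioners differ, a conflict between the objectives in one stiff direction can implement an arbitrary feedback law in the other directions. Placing arbitrary dynamics on an attracting hyperplane is an idea of Smale~\cite{Smale}, who used it for competing species. Here it has to be done with convex objectives, for a rule that we do not choose, and away from the Pareto set.

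\section{Alternating algorithms with function-dependent steps}

\begin{assumption}\label{ass:f}
\textbf{(Smoothness and strong convexity)} Each $f^i:\R^d\to\R$ is strongly convex and has a Lipschitz continuous gradient.
\end{assumption}

Let $x^i$ be the minimizer of $f^i$, and write
\[
v_i(x)=f^i(x)-f^i(x^i),\qquad r_i(x)=\|\nabla f^i(x)\|.
\]
Assumption~\ref{ass:f} gives $v_i/C\le r_i^2\le Cv_i$ for some constant~$C$.

\begin{assumption}\label{ass:rule}
\textbf{(Step rules)} Each $\ell_i:(0,\infty)^2\to(0,\infty)$ is locally Lipschitz. For every $C\ge1$, it is bounded on $\{(v,r):v\le1,\ v/C\le r^2\le Cv\}$.
\end{assumption}

The step proposed by objective $i$ is
\begin{equation}\label{step}
D_i(x)=\ell_i\bigl(v_i(x),r_i(x)\bigr)\,\frac{\nabla f^i(x)}{r_i(x)}\quad(x\ne x^i),\qquad D_i(x^i)=0.
\end{equation}
Any descent step that is computed from $v_i(x)$ and $\nabla f^i(x)$ alone, and that commutes with orthogonal changes of variables, has this form. The second half of Assumption~\ref{ass:rule} ensures that $D_i$ is bounded on bounded sets. Examples are the gradient step $\ell=r$, the normalized step $\ell=1$, the clipped step $\ell=\min(r,1)$, and the Polyak step $\ell=v/r$.

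Algorithm~\ref{alg} states the method. Each step may carry a random error $\xi$, which has zero mean given the past and satisfies $\|\xi\|\le\nu$ for a constant~$\nu$. The deterministic method is the case $\nu=0$.

\begin{algorithm}[ht]
\caption{Alternating gradient algorithm with step rules $\ell_1,\ldots,\ell_m$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a point $x_0$, integer efforts $n_1,\ldots,n_m\ge1$, and step sizes $\alpha_t>0$.
\For{$t=0,1,\ldots$}
\State Set $y=x_t$.
\For{$i=1,\ldots,m$}
\State Repeat $n_i$ times, each time with a new error $\xi$: \ $y\leftarrow y-\alpha_t(D_i(y)+\xi)$.
\EndFor
\State Set $x_{t+1}=y$.
\EndFor
\end{algorithmic}
\end{algorithm}

Put $D=\sum_in_iD_i$, and let $\xi_t$ be the sum of the errors in iteration~$t$. For small $\alpha_t$ we have $\|x_{t+1}-x_t\|=\cO(\alpha_t)$, uniformly for $x_t$ in a bounded set. Since $D_i$ is locally Lipschitz away from $x^i$, we also have
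\begin{equation}\label{round}
x_{t+1}=x_t-\alpha_t\bigl(D(x_t)+\xi_t\bigr)+\cO(\alpha_t^2),
\end{equation}
uniformly for $x_t$ in a compact set that contains no~$x^i$. The analysis uses the algorithm only through these two estimates, so the order of the steps within an iteration does not matter.

\begin{definition}
The rules $\ell_1,\ldots,\ell_m$ are \textbf{safe} if the following holds for every dimension, all objectives satisfying Assumption~\ref{ass:f}, all efforts, starting points and errors, and all deterministic step sizes with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. With probability one, if $\{x_t\}$ is bounded, then all its limit points lie in~$\cP$.
\end{definition}

When $\nu=0$ and the step sizes are small enough, boundedness is automatic, because every $-\nabla f^i$ points inward on the boundary of a large ball.

\begin{definition}
For given objectives and efforts, a \textbf{trap} is a compact set $\cK$ with nonempty interior and $\cK\cap\cP=\emptyset$, for which there are $\bar\alpha,\bar\nu>0$ such that $x_t\in\cK$ implies $x_{t+1}\in\cK$ whenever $\alpha_t\le\bar\alpha$ and $\nu\le\bar\nu$.
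\end{definition}

Rules that admit a trap are not safe. Moreover, the function $x\mapsto\sup_y\min_i(f^i(x)-f^i(y))$ is lower semicontinuous and positive outside $\cP$, so it has a positive minimum on a trap. Every trapped iterate can therefore be improved by a fixed amount in all objectives at once. This holds for small constant step sizes as well as for diminishing ones.

\section{Convergence analysis}

We begin with three or more objectives, where the answer is simplest. The bi-objective case uses the same construction together with two further arguments. Three auxiliary propositions are proved in Appendix~\ref{app}.

\subsection{The case of three or more objectives}

\begin{theorem}\label{th:three}
(\textbf{Safe rules for three or more objectives})
Let $m\ge3$ and let the rules satisfy Assumption~\ref{ass:rule}.
\begin{enumerate}
\item[(a)] If every rule has the form $\ell_i(v,r)=\psi_i(v)\,r$, then the rules are safe.
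\item[(b)] Otherwise, for every $d\ge m+1$, there are $C^\infty$ objectives satisfying Assumption~\ref{ass:f} and efforts for which Algorithm~\ref{alg} has a trap. If the $m$ rules coincide, one can take $n_1=\cdots=n_m=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~I proves~(a). Part~II reduces~(b) to a question about a model vector field, and Parts~III and~IV answer that question. These three parts are valid for every $m\ge2$. Part~V applies them to the given rules.

\medskip\noindent\textbf{Part I: An additive utility.}
In case~(a), $\psi_i(v)\sqrt v=\ell_i(v,\sqrt v)$ is bounded for $v\le1$. Hence
\[
S(x)=\sum_{i=1}^m n_i\int_0^{v_i(x)}\psi_i(v)\,dv
\]
is finite and continuous. Away from the points $x^i$ its gradient is $D$, which is locally Lipschitz. Thus $\nabla S^\top D=\|D\|^2$, and this is positive outside $\cP$ by~\eqref{pareto}. Proposition~\ref{prop:lyap} shows that the rules are safe.

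\medskip\noindent\textbf{Part II: Reduction to a model field.}
Let $u_1,\ldots,u_m\in\R^d$ be unit vectors forming a regular simplex centered at the origin. Up to scaling, their only linear relation is $\sum_iu_i=0$. Let $\cU$ be their span and $\Pi$ the orthogonal projection onto $\cU^\perp$. Since $d\ge m+1$, we have $\dim\cU^\perp\ge2$.

For each $i$, fix a point $(\bar v_i,\bar r_i)$ at which $\ell_i$ is differentiable, and put $\bar\ell_i=\ell_i(\bar v_i,\bar r_i)$. With the derivatives evaluated at that point, define
\[
p_i=\frac{\bar r_i\,\partial_r\ell_i}{\bar\ell_i},\qquad
\gamma_i=\frac{\bar r_i\,\partial_v\ell_i}{\bar\ell_i},\qquad
P_i=I+(p_i-1)u_iu_i^\top,\qquad
\Gamma=\sum_i\gamma_iu_iu_i^\top .
\]
For convex $C^\infty$ functions $q_1,\ldots,q_m$ on $\R^d$, the \emph{model field} is
\begin{equation}\label{model}
W(y)=-\sum_{i=1}^mP_i\nabla q_i(y)-\Gamma y.
\end{equation}
Call a continuous field $W$ \emph{confining} if there are a smooth function $V$ on an open set and a number $c$ such that $\cK=\{V\le c\}$ is compact with nonempty interior, and
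\begin{equation}\label{confine}
\nabla V^\top W<0\ \text{ on }\{V=c\},\qquad \Pi W\ne0\ \text{ on }\cK.
\end{equation}
This property survives multiplication of $W$ by a positive constant, as well as perturbations that are uniformly small on~$\cK$. We claim that \emph{a confining model field yields a trap}.

We may assume that $q_i(0)=0$ and that $q_i$ has bounded first and second derivatives. Indeed, for large $\Lambda$ the function $\inf_{y'}\{q_i(y')+\Lambda\|y-y'\|\}$ is convex, is $\Lambda$-Lipschitz, and equals $q_i$ on a prescribed ball. Its convolution with a narrow mollifier is convex, has bounded derivatives, and is arbitrarily $C^2$-close to $q_i$ on a slightly smaller ball. So~\eqref{confine} is preserved.

Fix a convex $C^\infty$ function $\theta:\R\to\R$ with bounded second derivative, such that $\theta(\tau)=\tau$ near $0$ and $\theta'(-1)=0<\theta''(-1)$. For small $\epsilon>0$ set
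\begin{equation}\label{objectives}
f^i(x)=\bar r_i\Bigl[s_i\,\theta\bigl(u_i^\top x/s_i\bigr)+\epsilon\|x\|^2+\epsilon^2q_i(x/\epsilon)\Bigr],
\end{equation}
with $s_i>0$ still to be chosen. These functions are $C^\infty$ and satisfy Assumption~\ref{ass:f}. The sum of the last two terms in brackets is at least $-\epsilon\Lambda^2/4$ everywhere, and is $\cO(\epsilon)$ at $x=-s_iu_i$. Therefore
\[
\min f^i=\bar r_is_i\,\theta(-1)+\cO(\epsilon),
\]
locally uniformly in~$s_i$. The minimum is continuous in $s_i$, and $\theta(-1)<0$. By the Intermediate Value Theorem we can choose $s_i$, in a compact subset of $(0,\infty)$ independent of $\epsilon$, so that $\min f^i=-\bar v_i$ exactly.

Uniformly for bounded $y$, we then have
\begin{equation}\label{local}
v_i(\epsilon y)=\bar v_i+\epsilon\,\bar r_iu_i^\top y+\cO(\epsilon^2),\qquad
\nabla f^i(\epsilon y)=\bar r_i\bigl(u_i+\epsilon\nabla q_i(y)\bigr)+\cO(\epsilon^2).
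\end{equation}
Up to $\cO(\epsilon^2)$, the gradient has norm $\bar r_i(1+\epsilon u_i^\top\nabla q_i)$ and direction $u_i+\epsilon(I-u_iu_i^\top)\nabla q_i$. Substituting in~\eqref{step} gives
\begin{equation}\label{expand}
D_i(\epsilon y)/\bar\ell_i=u_i+\epsilon\bigl(P_i\nabla q_i(y)+\gamma_iu_iu_i^\top y\bigr)+o(\epsilon).
\end{equation}
Since $\sum_iu_i=0$, it follows that, uniformly on bounded sets,
\begin{equation}\label{limit}
-\frac1\epsilon\sum_i\frac{D_i(\epsilon y)}{\bar\ell_i}\;\longrightarrow\;W(y)\qquad(\epsilon\to0).
\end{equation}

Next we check that $\epsilon\cK$ contains no Pareto point when $\epsilon$ is small. Otherwise, along a sequence $\epsilon\to0$, there are points $y_\epsilon\to y\in\cK$ and convex weights $\mu^\epsilon_i$ with $\sum_i\mu_i^\epsilon\nabla f^i(\epsilon y_\epsilon)/\bar r_i=0$. By~\eqref{local}, $\sum_i\mu_i^\epsilon u_i\to0$, so $\mu_i^\epsilon\to1/m$. Applying $\Pi$ to the same relation and dividing by $\epsilon$ gives, in the limit, $\Pi\sum_i\nabla q_i(y)=0$. As $\Pi P_i=\Pi$ and $\Pi\Gamma=0$, this says that $\Pi W(y)=0$, contrary to~\eqref{confine}.

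Fix a small $\epsilon$. By~\eqref{confine} and~\eqref{limit},
\[
\nabla V(y)^\top\sum_in_iD_i(\epsilon y)>0\qquad\text{on }\{V=c\}
\]
for the real numbers $n_i=1/\bar\ell_i$. This condition is open and homogeneous in $(n_1,\ldots,n_m)$, so it also holds for some positive integers. If the $\bar\ell_i$ are equal, it holds for $n_i=1$. By compactness, the left-hand side has a positive lower bound on a shell $\{c-\delta\le V\le c\}$.

Let $\alpha_t$ and $\nu$ be small. If $x_t/\epsilon$ lies in the shell, then $V(x_{t+1}/\epsilon)\le V(x_t/\epsilon)$ by~\eqref{round}. If $V(x_t/\epsilon)\le c-\delta$, then $V$ grows by at most $\cO(\alpha_t)\le\delta$. Hence $\epsilon\cK$ is a trap, which proves the claim.

\medskip\noindent\textbf{Part III: Two different preconditioners implement any feedback law.}
Assume in this part and the next that $P_1\ne P_2$. Both matrices are symmetric and act as the identity on $\cU^\perp$, so their quadratic forms differ at some vector of~$\cU$. Add a small nonzero multiple of that vector to a unit vector of $\cU^\perp$, and normalize. This gives a unit vector $a$, lying in neither $\cU$ nor $\cU^\perp$, for which the numbers $\pi_i=a^\top P_ia$, $i=1,2$, are positive and different.

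Let $E=a^\perp$ and $k=\dim E=d-1$. For $i=1,2$ define
\[
b_i=P_ia/\pi_i,\qquad R_i=I-b_ia^\top,\qquad \bar P_i=P_iR_i^\top=P_i-\pi_ib_ib_i^\top,
\]
and put $b=b_1-b_2$. Since $a^\top b_i=1$, the matrix $R_i$ is a projection onto $E$, and $b\in E$. Also $\Pi b=(1/\pi_1-1/\pi_2)\Pi a\ne0$. The matrix $\bar P_i=R_iP_iR_i^\top$ is symmetric, its range lies in $E$, and its kernel is $\R a+\ker P_i$.

There is $\tau>0$ such that $Q=\bar P_1+\tau\bar P_2$ is invertible on~$E$. If one $P_i$ is invertible, then so is $\bar P_i$ on $E$, and the determinant of $Q$ on $E$ is a nonzero polynomial in~$\tau$. If both are singular, then $P_i=I-u_iu_i^\top$, and $P_1\ne P_2$ implies that $u_1,u_2,a$ are linearly independent. In this case $\bar P_1$ and $\bar P_2$ are positive semidefinite and their kernels meet in $\R a$, so any $\tau>0$ works.

There is also a positive definite operator $A$ on $E$ such that $M=QA$ satisfies
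\begin{equation}\label{generic}
b,Mb,\ldots,M^{k-1}b\ \text{ span }E,\qquad \Pi b\text{ and }\Pi Mb\ \text{ are linearly independent}.
\end{equation}
The first property holds for some symmetric $A$ by Proposition~\ref{prop:cyclic}. So does the second, because $QAb$ can be any vector of $E$, and $\Pi E=\cU^\perp$ has dimension at least two. Each property says that a polynomial in $A$ does not vanish. The product of these two nonzero polynomials cannot vanish on the whole positive definite cone, which gives~\eqref{generic}.

Write $y=x+za$ with $x\in E$ and $z\in\R$. Let $h:E\to\R$ be \emph{any} $C^\infty$ function with compact support, and let $\sigma(z)=\delta\sin(z/\delta)$. Set $q_i=0$ for $i\ge3$, and
\begin{align*}
q_1(y)&=\tfrac12(R_1y)^\top A(R_1y)+\frac1{\pi_1}\Bigl(\frac K2z^2-\sigma(z)h(x)\Bigr),\\
q_2(y)&=\tfrac\tau2(R_2y)^\top A(R_2y)+\frac1{\pi_2}\Bigl(\frac K2z^2+\sigma(z)h(x)\Bigr).
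\end{align*}
For $K=1$ the quadratic parts of $q_1$ and $q_2$ are positive definite. The second derivative of $\sigma(z)h(x)$ in a direction $(x',z')$ is at most $C_h(\delta\|x'\|^2+z'^2/\delta)$ in absolute value, where $C_h$ depends only on~$h$. Taking first $\delta$ small and then $K$ large therefore makes $q_1$ and $q_2$ convex.

The field $W_0=-P_1\nabla q_1-P_2\nabla q_2$ is
\[
W_0(y)=-(\bar P_1AR_1+\tau\bar P_2AR_2)y-Kz(b_1+b_2)+\sigma'(z)h(x)\,b
+\sigma(z)\Bigl(\frac{P_1}{\pi_1}-\frac{P_2}{\pi_2}\Bigr)\nabla h(x).
\]
Its component along $a$ is $\dot z=-2Kz+\sigma(z)\,b^\top\nabla h(x)$. Increase $K$ so that $K\ge\max|b^\top\nabla h|$. Then
\begin{equation}\label{control}
z\dot z\le-Kz^2\ \text{ on }\R^d,\qquad \dot x=-Mx+h(x)\,b\ \text{ on }E.
\end{equation}
Thus $E$ is invariant and exponentially attracting, and it carries a linear system with the arbitrary feedback~$h$.

We put this system in the classical controller form~\cite{Sontag}. By~\eqref{generic} there is a linear form $\eta$ on $E$ with $\eta((-M)^jb)=0$ for $j<k-1$ and $\eta((-M)^{k-1}b)=1$. The forms $\eta_j(x)=\eta((-M)^jx)$, $0\le j<k$, are coordinates on $E$, since their values on the basis in~\eqref{generic} form a nonsingular anti-triangular matrix. In these coordinates,
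\begin{equation}\label{companion}
\dot\eta_j=\eta_{j+1}\quad(j<k-1),\qquad \dot\eta_{k-1}=\eta((-M)^kx)+h(x).
\end{equation}

\medskip\noindent\textbf{Part IV: A feedback law with an attracting cycle.}
Let $\omega>\|M\|$. By~\eqref{companion}, there is a linear form $h_0$ on $E$ for which $Nx=-Mx+h_0(x)b$ has characteristic polynomial $(\lambda^2+\omega^2)(\lambda+1)^{k-2}$. An eigenvector of $N$ for the eigenvalue $\ii\omega$ is necessarily a multiple of
\[
(\ii\omega I+M)^{-1}b=-\ii\,\omega^{-1}b+\omega^{-2}Mb+\cO(\omega^{-3}).
\]
Its real and imaginary parts span an invariant plane $Z$, which tends to $\operatorname{span}\{b,Mb\}$ as $\omega\to\infty$. By~\eqref{generic}, we can fix $\omega$ so large that $\Pi$ is injective on~$Z$.

Let the map $C:E\to\R^2$ and the ellipse $\cC\subset Z$ be as in Proposition~\ref{prop:cycle}. We have $Cb\ne0$. Otherwise $\ker C$ would be a proper subspace that contains $b$ and is invariant under $N$, hence under $M$, contrary to~\eqref{generic}. Choose $h$ so that, near $\cC$,
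\[
h(x)=h_0(x)+(1-\|w\|^2)\,w^\top Cb,\qquad w=Cx.
\]
Proposition~\ref{prop:cycle}(a) applies with $H(w)=(w^\top Cb)\,b$, because $w^\top CH(w)=(w^\top Cb)^2$. So $\cC$ is a linearly stable periodic orbit of $W_0$ within~$E$. By the first relation in~\eqref{control}, the multiplier transverse to $E$ lies in $(0,1)$, and $\cC$ is linearly stable in~$\R^d$.

On $\cC$ we have $W_0(x)=Nx\in Z\setminus\{0\}$, so $\Pi W_0\ne0$ on and near~$\cC$. By Proposition~\ref{prop:cycle}(b), $W_0$ is confining. Finally, multiply $q_1$ and $q_2$ by a large constant~$\kappa$. The model field~\eqref{model} becomes $\kappa\,(W_0(y)-\Gamma y/\kappa)$, which is confining too. By Part~II, there is a trap whenever $P_1\ne P_2$.

\medskip\noindent\textbf{Part V: Choice of the points $(\bar v_i,\bar r_i)$.}
Suppose that $r\,\partial_r\ell/\ell$ equals a constant $p$ at all points where a rule $\ell$ is differentiable. Then $\ell(v,r)r^{-p}$ is locally Lipschitz and, by Rademacher's theorem, has zero $r$-derivative almost everywhere. Hence $\ell=\psi(v)r^p$.

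In case~(b), some rule, say $\ell_1$, therefore has a point of differentiability with $p_1\ne1$. Choose any points of differentiability for the other rules, and choose the same point for all of them if the rules coincide. The range of $P_1-I$ is $\R u_1$, while the range of $P_2-I$ lies in $\R u_2$. These lines are different because $m\ge3$. Hence $P_1\ne P_2$, and the proof is complete.
\end{proof}

The terms $\mp\sigma(z)h(x)$ create a conflict between the first two objectives in the stiff direction~$a$. If $P_1=P_2$, they cancel. If $P_1\ne P_2$, they leave the force $h(x)b$, on which convexity imposes no restriction. A cycle is only one of the behaviors that can be produced in this way.

\begin{corollary}\label{cor:univ}
(\textbf{Arbitrary dynamics})
Let $m\ge3$ objectives have efforts $n_i=1$ and share a $C^1$ rule that satisfies Assumption~\ref{ass:rule} and is not of the form $\psi(v)r$. Let $k\ge m$, let $\Phi:\R^k\to\R$ be $C^\infty$, and let $B\subset\R^k$ be bounded. There is a $C^\infty$ field $W_0$ on $\R^{k+1}$ with the following properties.
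\begin{enumerate}
\item[(i)] It has an invariant, exponentially attracting hyperplane. In linear coordinates on this hyperplane, its flow in $B$ is that of $\eta^{(k)}=\Phi(\eta,\eta',\ldots,\eta^{(k-1)})$.
\item[(ii)] On any ball, $W_0$ is a $C^1$ limit of rescaled fields $y\mapsto-cD(\epsilon y)$, with $c,\epsilon>0$, coming from $C^\infty$ objectives that satisfy Assumption~\ref{ass:f}.
\end{enumerate}
\end{corollary}

\begin{proof}
For~(i), choose $h$ so that the last right-hand side in~\eqref{companion} equals $\Phi$ on~$B$. For~(ii), note that $D_i$ is now a $C^1$ function of $(v_i,\nabla f^i)$, and that $\nabla^2f^i(\epsilon y)\to\bar r_i\nabla^2q_i(y)$ uniformly for bounded~$y$. By the chain rule, the convergence in~\eqref{limit} holds in~$C^1$. The term $\Gamma y/\kappa$ and the effect of smoothing the $q_i$ can also be made arbitrarily small in $C^1$ on the ball.
\end{proof}

Exact line search is not of the form~\eqref{step}, since it examines the objective far from the current point. The construction applies to it nonetheless.

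\begin{corollary}\label{cor:ls}
(\textbf{Damped exact line search})
In Algorithm~\ref{alg}, define $D_i(x)$ by letting $x-D_i(x)$ minimize $f^i$ on the line through $x$ with direction $\nabla f^i(x)$. For all $m\ge3$ and $d\ge m+1$, there are $C^\infty$ objectives satisfying Assumption~\ref{ass:f} for which the algorithm with $n_i=1$ has a trap.
\end{corollary}

\begin{proof}
Use the objectives~\eqref{objectives} with $\bar r_i=1$ and $s_i$ near $1$, and drop the index~$i$. Since $q$ is convex and Lipschitz, $u^\top\nabla q(y'-Tu)$ decreases to a finite limit $\beta$ as $T\to\infty$. The limit does not depend on $y'$, because $q(y'-Tu)-q(-Tu)$ is bounded in~$T$. By Dini's theorem, the convergence is uniform for bounded~$y'$.

At $x=\epsilon y$, the unit gradient $e$ satisfies $e=u+\cO(\epsilon)$ and $u^\top e=1+\cO(\epsilon^2)$. So, uniformly for bounded $y$ and $\tau\in[1/2,2]$,
\[
e^\top\nabla f(x-\tau e)=\theta'\bigl((\epsilon u^\top y-\tau)/s\bigr)+\epsilon(\beta-2\tau)+o(\epsilon).
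\]
The step length is the unique zero in $\tau$ of the left-hand side. Since $\theta'(-1)=0<\theta''(-1)$, it equals
\[
s+\epsilon u^\top y+\epsilon\,s(\beta-2s)/\theta''(-1)+o(\epsilon).
\]
With $s=1-\epsilon(\beta-2)/\theta''(-1)$, this is $1+\epsilon u^\top y+o(\epsilon)$. Hence~\eqref{expand} holds with $\bar\ell_i=1$, $p_i=0$ and $\gamma_i=1$, and again $P_1\ne P_2$. The maps $D_i$ are smooth away from $x^i$ by the implicit function theorem, so~\eqref{round} holds. The rest of Parts~II--IV is unchanged.
\end{proof}

\subsection{The bi-objective case}

With two objectives, the gradients at a balanced point are parallel. The matrices $P_1$ and $P_2$ can then coincide without being the identity, which leaves room for more safe rules.

\begin{theorem}\label{th:two}
(\textbf{Safe rules for two objectives})
Let $m=2$, let the rules satisfy Assumption~\ref{ass:rule}, and suppose that at least one of them depends on~$r$.
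\begin{enumerate}
\item[(a)] If $\ell_i(v,r)=\psi_i(v)\,r^p$ for $i=1,2$, with the same $p>0$, then the rules are safe.
\item[(b)] Otherwise, for every $d\ge3$, there are $C^\infty$ objectives satisfying Assumption~\ref{ass:f} and efforts for which Algorithm~\ref{alg} has a trap.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part I: A utility for positive powers.}
In case~(a), $\psi_i(v)^{1/p}\sqrt v=\ell_i(v,\sqrt v)^{1/p}$ is bounded for $v\le1$. Hence
\[
S(x)=\sum_{i=1}^2\int_0^{v_i(x)}\bigl(n_i\psi_i(v)\bigr)^{1/p}\,dv
\]
is finite and continuous. For $x\notin\{x^1,x^2\}$, put $e_i=\nabla f^i/r_i$ and $a_i=n_i\ell_i(v_i,r_i)$. Then $D=a_1e_1+a_2e_2$, and $\nabla S=a_1^{1/p}e_1+a_2^{1/p}e_2$ is locally Lipschitz. Expanding the product gives
\[
\nabla S^\top D=(a_1-a_2)\bigl(a_1^{1/p}-a_2^{1/p}\bigr)+(1+e_1^\top e_2)\bigl(a_1a_2^{1/p}+a_2a_1^{1/p}\bigr).
\]
Both terms are nonnegative. The second is positive outside $\cP$, where $e_1\ne-e_2$. Proposition~\ref{prop:lyap} now proves~(a). A related pairing of two gradients is used in~\cite{CWH} for clipping under symmetric noise.

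\medskip\noindent\textbf{Part II: Reduction to negative powers.}
We use the notation from the proof of Theorem~\ref{th:three}, with $u_1=-u_2=u$. If points of differentiability can be chosen with $p_1\ne p_2$, then $P_1\ne P_2$, and Parts~II--IV of that proof give a trap.

If they cannot, then Part~V of that proof shows that $\ell_i=\psi_i(v)r^p$ with a common~$p$. By hypothesis $p\ne0$, so in case~(b) we have $p<0$. Assumption~\ref{ass:rule} gives $\psi_i(v)=\cO(v^{|p|/2})$ as $v\to0$. Since $\psi_i$ is positive and locally Lipschitz, it has a positive derivative at some point~$\bar v_i$. Take $\bar r_i=1$. Then
\[
P_1=P_2=P=I+(p-1)uu^\top,\qquad \Gamma=\gamma uu^\top\quad\text{with }\gamma>0.
\]
It remains to find a confining model field for these data.

\medskip\noindent\textbf{Part III: A cycle for negative powers.}
Take orthonormal coordinates $y_0,\ldots,y_{d-1}$ with $y_0=u^\top y$. Let $c_1,c_2>0$ be given by $c_1^2=5/(3|p|)$ and $c_2^2=5/(6|p|)$, and consider the positive definite quadratic
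\[
q(y)=\frac\gamma4\Bigl[\frac{y_0^2}{|p|}+\frac12(y_1-c_1y_0)^2+2(y_2-c_2y_0)^2+\sum_{j\ge3}y_j^2\Bigr].
\]
Put $N=-P\nabla^2q-\Gamma$. It multiplies the coordinates $y_j$, $j\ge3$, by $-\gamma/2$. On the variables $(y_0,y_1/c_1,y_2/c_2)$ it acts as $\gamma/2$ times the matrix
\[
\begin{pmatrix}3/2&-5/6&-5/3\\[1pt] 1/2&-1/2&0\\[1pt] 2&0&-2\end{pmatrix}.
\]
This matrix has the eigenvector $(5,\,1-2\ii,\,4-2\ii)$ with eigenvalue~$\ii$. Its trace is $-1$, so its eigenvalues are $\pm\ii$ and $-1$. Let $Z$, $C$ and $\cC$ be as in Proposition~\ref{prop:cycle}, with $\omega=\gamma/2$. The last two entries of the eigenvector have real part $(1,4)$ and imaginary part $(-2,-2)$. These are linearly independent, so $\Pi$ is injective on~$Z$.

The matrix $NP$ is symmetric, and thus $N(PC^\top)=P(CN)^\top=\omega\,PC^\top J^\top$. Since $P$ is invertible, the columns of $PC^\top$ form a basis of~$Z$. The symmetric matrix $G=CPC^\top$ is therefore invertible. Let $\chi$ be a $C^\infty$ function with compact support such that, near $\cC$,
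\[
\chi(y)=\tfrac14\,(\|w\|^2-1)^2\;w^\top Gw,\qquad w=Cy.
\]
Take $q_1=q+\delta\chi$ and $q_2=0$, with $\delta>0$ so small that $q_1$ is convex. Near $\cC$, the model field is $Ny+(1-\|w\|^2)H(w)$, where
\[
H(w)=\delta\,PC^\top\Bigl[(w^\top Gw)\,w+\tfrac12(\|w\|^2-1)\,Gw\Bigr].
\]
On the unit circle, $w^\top CH(w)=\delta(w^\top Gw)^2$, which is nonnegative and not identically zero. Also $\Pi Ny\ne0$ for $y\in\cC$. By Proposition~\ref{prop:cycle} the model field is confining, and so there is a trap.
\end{proof}

The proof also identifies the efforts, which can be taken proportional to $1/\bar\ell_i$ when this ratio is rational. Polyak steps on both objectives ($p=-1$) admit a trap with $n_1=n_2=1$. So do gradient steps on one objective combined with normalized steps on the other, by taking $\bar r_1=1$. Clipped steps admit a trap with $(n_1,n_2)=(2,1)$, by taking $\bar r_1=1/2$ and $\bar r_2=2$.

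We now return to objectives with unrelated scales. A rule is \emph{scale-invariant} if $\ell(sv,sr)=\ell(v,r)$ for all $s>0$, that is, if the step is unchanged when the objective is multiplied by a positive constant.

\begin{corollary}\label{cor:scale}
(\textbf{Scale-invariant rules})
Let the rules satisfy Assumption~\ref{ass:rule}. If $m\ge3$ and at least one rule is scale-invariant, the rules admit a trap. If $m=2$ and both rules are scale-invariant, they are safe if and only if both are constant. For two constant rules with $n_1\ell_1\ne n_2\ell_2$, the conclusion in the definition of safety holds with $\{x^1,x^2\}$ in place of~$\cP$.
\end{corollary}

\begin{proof}
A scale-invariant rule of the form $\psi(v)r^p$ is a constant multiple of $(r/v)^p$. For $p>0$ it is unbounded along $r=\sqrt v$, contrary to Assumption~\ref{ass:rule}. A scale-invariant rule that does not depend on $r$ is constant. The negative statements now follow from Theorems~\ref{th:three} and~\ref{th:two}.

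For constant rules put $a_i=n_i\ell_i$, and suppose that $a_1\ge a_2$. With $S=f^1$ we get $\nabla S^\top D=r_1(a_1+a_2e_1^\top e_2)\ge0$. This is positive outside $\cP$, and positive outside $\{x^1,x^2\}$ if $a_1>a_2$. Proposition~\ref{prop:lyap} applies in both cases.
\end{proof}

Thus, even for the safe scale-invariant pairs, every ratio of efforts but one leads to an endpoint of the Pareto front.

\section{The complexity of scalarization by effort}

With gradient steps, the efforts select the minimizer of a weighted sum, which for quadratics solves a linear system. With normalized steps and equal efforts, the corresponding points are those where the unit gradients cancel. One might hope to compute such a point by some other method, even though alternation can cycle. We show that this is intractable in general.

Call $X$ \emph{approximately balanced} if $\|\sum_iw_i\|\le1$, where $w_i=\nabla f^i(X)/\|\nabla f^i(X)\|$ when this gradient is nonzero, and $w_i$ may be any vector of the unit ball otherwise. Under Assumption~\ref{ass:f} there is always a point with $\sum_iw_i=0$. Indeed, the field $\sum_i\nabla f^i/(\|\nabla f^i\|^2+\delta)^{1/2}$ points outward on a large sphere independent of $\delta>0$. It has a zero inside by Brouwer's theorem, and one lets $\delta\to0$.

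We reduce from \textsc{Pure-Circuit}, which Deligkas, Fearnley, Hollender, and Melissourgos~\cite{DFHM} proved PPAD-complete. An instance consists of nodes and gates, each node being an output of exactly one gate. The task is to give every node a value in $\{0,1,\bot\}$ so that the following conditions hold.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is~$1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}

\begin{theorem}\label{th:ppad}
(\textbf{Hardness of balancing normalized steps})
Given strongly convex quadratics $f^1,\ldots,f^m$ on $\R^d$ with rational coefficients, where $m$ and $d$ are part of the input, finding an approximately balanced point is PPAD-hard.
\end{theorem}

\begin{proof}
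\textbf{Part I: Gates as scalar functions.}
Give each of the $n$ nodes a real variable $x_j$. Let $s_j$ be the sum of the input variables of the gate that has output~$j$. We assign to node $j$ one of three fixed continuous functions $\Phi_j:\R\to[0,1]$ with compact support:
\begin{itemize}
\item for a NOR output, $\Phi_j=1$ on $[-0.2,0.2]$ and $\Phi_j=0$ on $[0.8,\infty)$;
\item for a first PURIFY output, $\Phi_j=0$ on $(-\infty,0.1]$ and $\Phi_j=1$ on $[0.5,1.1]$;
\item for a second PURIFY output, $\Phi_j=0$ on $(-\infty,0.5]$ and $\Phi_j=1$ on $[0.9,1.1]$.
\end{itemize}
Suppose that
\begin{equation}\label{gates}
|x_j-\Phi_j(s_j)|\le0.1\qquad\text{for all }j.
\end{equation}
Then every $x_j$ lies in $[-0.1,1.1]$. Reading $x_j\le0.1$ as $0$, $x_j\ge0.9$ as $1$, and anything else as $\bot$ satisfies all gates.

Let $k(s)=(1+s^2)^{-1/2}$. The function $2k(2s)-k(s)$ is positive, integrable and uniformly continuous, so its normalized dilates form an approximate identity. Convolve $\Phi_j$ with such a dilate and replace the integral by a Riemann sum. Then round the coefficients to rationals and clear denominators by repeating terms. This gives an integer $R\ge10$, signs $c_{jl}=\pm1$, and rational affine functions $\beta_{jl}$ such that
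\begin{equation}\label{approx}
\Bigl|\Phi_j(s)-\frac1{2R}\sum_lc_{jl}\,k(\beta_{jl}(s))\Bigr|\le0.05\qquad\text{for all }s\in\R.
\end{equation}
There are only three functions to approximate, so these data do not depend on the circuit.

\medskip\noindent\textbf{Part II: The objectives.}
The variable is $X=(x,z,\zeta)\in\R^n\times\R\times\R^2$. Let $\rho=C_1n^2$, where $C_1$ is a large absolute integer constant. For all $j$, $l$ and $\sigma=\pm1$, include the \emph{gate objective}
\[
-c_{jl}x_j+\sigma z\,\beta_{jl}(s_j)+\frac{\rho^2}2z^2+\frac1{2\rho}\bigl(\|x\|^2+\|\zeta\|^2\bigr).
\]
It is strongly convex as soon as $\rho$ exceeds the squared norm of the gradient of $x\mapsto\beta_{jl}(s_j)$, which is bounded by an absolute constant. There are $m'=\cO(n)$ gate objectives.

For each of the four vectors $e\in\{(\pm1,0),(0,\pm1)\}$, include $R\rho$ copies of the \emph{anchor objective}
\[
\tfrac12\bigl(\|x\|^2+\rho^3z^2+\|\zeta-\rho e\|^2\bigr).
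\]
The resulting instance has polynomial size.

\medskip\noindent\textbf{Part III: Balanced points solve the circuit.}
Let $X$ be approximately balanced. Put $Y=(x,\rho^3z,\zeta)/\rho$ and $\Xi(Y)=\sum_e\|Y-(0,0,e)\|$. The vectors $w_i$ of the anchor objectives sum to $R\rho\,g$ for some $g\in\partial\Xi(Y)$.

The convex function $\Xi$ satisfies $\nabla\Xi(0)=0$ and $\nabla^2\Xi(0)\succeq2I$. Its third derivative is bounded by an absolute constant on the ball of radius~$1/2$. Hence $\nabla^2\Xi\succeq I$ on a ball of absolute radius $c_0>0$, and monotonicity along rays gives $\|g\|\ge\min(\|Y\|,c_0)$. The gate objectives contribute a vector of norm at most $m'$, so $R\rho\|g\|\le m'+1$. For large $C_1$ it follows that
\[
\|Y\|=\cO(n/\rho),\qquad \|(x,\rho^3z,\zeta)\|=\cO(n).
\]

The $x$-component of the anchors' contribution is therefore
\[
R\,x\sum_e\|Y-(0,0,e)\|^{-1}=4Rx+\cO(n^2/\rho).
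\]
Up to an error of norm $\cO(n/\rho)$, the gradient of a gate objective has the entry $-c_{jl}$ in position $x_j$, the entry $\sigma\beta_{jl}(s_j)$ in position $z$, and zeros elsewhere. This vector has norm $1/k(\beta_{jl}(s_j))\ge1$, so the error remains $\cO(n/\rho)$ after normalization. Taking the $x_j$-component of $\sum_iw_i$, we obtain
\[
\Bigl|4Rx_j-2\sum_lc_{jl}\,k(\beta_{jl}(s_j))\Bigr|\le1+\cO(n^2/\rho)\le2
\]
for large $C_1$. Dividing by $4R$ and using $R\ge10$ and~\eqref{approx} gives~\eqref{gates}.
\end{proof}

In these instances every gradient has norm at least $1/2$ at an approximately balanced point. The hardness is thus unrelated to the singularity of normalization at a minimizer. For the same reason, rounding an exactly balanced point gives a rational solution of polynomial size.

\section{Conclusions}

Within the class of Assumption~\ref{ass:rule}, and apart from one borderline bi-objective case, we have obtained a complete alternative for alternating gradient descent. Either the averaged step decreases an additive utility of the objectives, and bounded runs approach the Pareto set, or there is a smooth strongly convex problem on which the algorithm stays among dominated points forever. Clipping and Polyak steps fall on the second side for two or more objectives. Normalization and damped exact line search do so for three or more.

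The obstruction comes from recomputing the step length at every point. Suppose instead that each multiplier $\ell_i/r_i$ is evaluated once, at a starting point different from $x^i$, and then held fixed. The steps are then linear in the gradients and hence safe, and they inherit scale invariance from the original rules. In general, the Pareto point obtained in this way does not balance the original steps. For normalized steps, Theorem~\ref{th:ppad} indicates that no efficient repair can guarantee such a balance.

Some questions remain open. For $m=2$ we have not classified the pairs of rules that both ignore the gradient norm, unless both are constant. Our traps have small margins and arise from ill-conditioned objectives, and we do not know how large the margin can be for a given condition number. Finally, our errors are additive, and rules that are themselves evaluated on noisy gradients would need a separate analysis.

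\appendix
\section{Three auxiliary propositions}\label{app}

The first proposition adapts a standard upcrossing argument (see~\cite{BT}) to steps that may be discontinuous at the minimizers.

\begin{proposition}\label{prop:lyap}
Let Assumptions~\ref{ass:f} and~\ref{ass:rule} hold, and let the step sizes be deterministic with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Put $\Omega=\R^d\setminus\{x^1,\ldots,x^m\}$, and let $\mathcal Z$ be a closed set containing every~$x^i$. Suppose that $S$ is continuous on $\R^d$ and has a locally Lipschitz gradient on~$\Omega$. Suppose also that $\Delta=\nabla S^\top D$ is nonnegative on $\Omega$ and positive outside~$\mathcal Z$. Then, with probability one, if $\{x_t\}$ is bounded, all its limit points lie in~$\mathcal Z$.
\end{proposition}

\begin{proof}
Let $\Omega_j=\{x:\|x\|\le j,\ \min_i\|x-x^i\|\ge1/j\}$. By~\eqref{round}, for $x_t\in\Omega_j$ and large~$t$,
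\begin{equation}\label{descent}
S(x_{t+1})\le S(x_t)-\alpha_t\Delta(x_t)+\varepsilon_t^j,\qquad
\varepsilon_t^j=C_j\alpha_t^2-\alpha_t\mathbf 1_{\{x_t\in\Omega_j\}}\nabla S(x_t)^\top\xi_t .
\end{equation}
By the martingale convergence theorem, with probability one the series $\sum_t\varepsilon_t^j$ converges for every~$j$. Fix such an outcome with bounded iterates. Then $\|x_{t+1}-x_t\|=\cO(\alpha_t)$ and $S(x_{t+1})-S(x_t)\to0$.

Suppose that $S(x_t)$ does not converge. Then it crosses upward, infinitely often, a closed interval of positive length that contains none of the values~$S(x^i)$. The iterates with values in this interval all lie in one set~$\Omega_j$. By~\eqref{descent}, the total increase of $S$ over consecutive iterates of this kind tends to zero, which is a contradiction. So $S(x_t)$ converges.

Suppose now that $\bar x\notin\mathcal Z$ is a limit point. Take a closed ball around $\bar x$ that misses $\mathcal Z$, so that $\Delta\ge c>0$ on it. Each time a late iterate lies in the concentric ball of half the radius, the following iterates remain in the larger ball until their step sizes have summed to a fixed $c'>0$. By~\eqref{descent}, $S$ then drops by at least $cc'-o(1)$. This happens at arbitrarily late times, contrary to the convergence of~$S(x_t)$.
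\end{proof}

A periodic orbit is \emph{linearly stable} if all its Floquet multipliers, apart from the trivial one, have modulus less than one.

\begin{proposition}\label{prop:cycle}
Let $N$ be a linear map with simple eigenvalues $\pm\ii\omega\ne0$, whose other eigenvalues have negative real parts. Let $Z$ be the invariant plane of $\pm\ii\omega$. Let $C$ be a linear map onto $\R^2$ that vanishes on the stable subspace and satisfies $CN=\omega JC$, where $J$ is the rotation by a right angle. Put $\cC=\{y\in Z:\|Cy\|=1\}$.
\begin{enumerate}
\item[(a)] Suppose that a field equals $Ny+(1-\|w\|^2)H(w)$ near $\cC$, where $w=Cy$ and $H$ is smooth. If $w^\top CH(w)$ is nonnegative and not identically zero on the unit circle, then $\cC$ is a linearly stable periodic orbit.
\item[(b)] Let $\cC$ be any linearly stable periodic orbit of a smooth field~$W$. Every neighborhood of $\cC$ contains a compact neighborhood of the form $\{V\le c\}$, with $V$ smooth near $\cC$ and $\nabla V^\top W<0$ on $\{V=c\}$.
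\end{enumerate}
\end{proposition}

\begin{proof}
(a) On $\cC$ the field is $Ny$, so $\cC$ is an orbit of period $T_0=2\pi/\omega$. Near $\cC$, the variable $w$ obeys an autonomous equation, and $s=\|w\|^2-1$ satisfies $\dot s=-2s\,w^\top CH(w)$. The corresponding multiplier is
\[
\exp\Bigl(-2\int_0^{T_0}w^\top CH(w)\,dt\Bigr)<1.
\]
The stable component of $y$ obeys a linear equation with matrix $N$ and a forcing term that depends only on~$w$. The variational equation is thus block triangular, and the remaining multipliers are $e^{\lambda T_0}$ for the stable eigenvalues $\lambda$ of~$N$.

(b) A linearly stable periodic orbit attracts nearby points at a uniform exponential rate~\cite[Chapter~12]{Teschl}. So there is $T>0$ such that the flow $\varphi$ satisfies $\dist(\varphi_T(y),\cC)\le\frac12\dist(y,\cC)$ near~$\cC$. On a thin tube around $\cC$, the function
\[
V(y)=\int_0^T\dist(\varphi_t(y),\cC)^2\,dt
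\]
is smooth and vanishes exactly on~$\cC$. Off $\cC$ it satisfies
\[
\nabla V(y)^\top W(y)=\dist(\varphi_T(y),\cC)^2-\dist(y,\cC)^2<0.
\]
Any small enough $c>0$ has the required properties.
\end{proof}

\begin{proposition}\label{prop:cyclic}
Let $Q$ be an invertible symmetric operator on a $k$-dimensional Euclidean space, and let $b\ne0$. There is a symmetric operator $A$ such that $b,QAb,\ldots,(QA)^{k-1}b$ is a basis.
\end{proposition}

\begin{proof}
Take a basis $e_1,\ldots,e_k$ that is orthogonal for the nondegenerate form $B(x,x')=x^\top Q^{-1}x'$, numbered so that the first coordinate of $b$ is nonzero. If the $j$th coordinate of $b$ is zero, replace $e_1$ and $e_j$ by
\[
e_1+\delta e_j\qquad\text{and}\qquad e_j-\delta\,\frac{B(e_j,e_j)}{B(e_1,e_1)}\,e_1,
\]
with a small $\delta\ne0$. The new basis is still $B$-orthogonal, the first and $j$th coordinates of $b$ are nonzero, and the others are unchanged. After at most $k-1$ such changes, all coordinates of $b$ are nonzero.

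Define $M$ by $Me_j=je_j$. The vectors $b,Mb,\ldots,M^{k-1}b$ form a basis, by the Vandermonde determinant. The form $B(x,Mx')$ is symmetric, so $A=Q^{-1}M$ is symmetric.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 10:627--642, 2000.

\bibitem{CR} Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973, 2021.

\bibitem{CWH} X. Chen, Z. S. Wu, and M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. In \emph{NeurIPS}, 2020.

\bibitem{CD} H. Chung and J. Duggan. Directional equilibria. \emph{J. Theoretical Politics}, 30:272--305, 2018.

\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022.

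\bibitem{FS} J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.}, 51:479--494, 2000.

\bibitem{Garg} N. Garg, V. Kamble, A. Goel, D. Marn, and K. Munagala. Iterative local voting for collective decision-making in continuous spaces. \emph{J. Artificial Intelligence Res.}, 64:315--355, 2019.

\bibitem{KHS} A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In \emph{ICML}, 2023.

\bibitem{LV} S. Liu and L. N. Vicente. Convergence rates of the stochastic alternating algorithm for bi-objective optimization. arXiv:2203.10605, 2022.

\bibitem{Miettinen} K. Miettinen. \emph{Nonlinear Multiobjective Optimization}. Kluwer, 1999.

\bibitem{Navon} A. Navon, A. Shamsian, I. Achituve, H. Maron, K. Kawaguchi, G. Chechik, and E. Fetaya. Multi-task learning as a bargaining game. In \emph{ICML}, 2022.

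\bibitem{OLL} A. Orvieto, S. Lacoste-Julien, and N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution. In \emph{NeurIPS}, 2022.

\bibitem{Smale} S. Smale. On the differential equations of species in competition. \emph{J. Math. Biol.}, 3:5--7, 1976.

\bibitem{Song} S. Song, T. Steinke, O. Thakkar, and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. In \emph{AISTATS}, 2021.

\bibitem{Sontag} E. D. Sontag. \emph{Mathematical Control Theory}. Springer, second edition, 1998.

\bibitem{Teschl} G. Teschl. \emph{Ordinary Differential Equations and Dynamical Systems}. American Mathematical Society, 2012.

\bibitem{TV} T. H. Tran and L. N. Vicente. Stochastic block coordinate and function alternation for multi-objective optimization and learning. arXiv:2605.12432, 2026.

\end{thebibliography}

\end{document}
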